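# Nonstationary iterated Tikhonov regularization with data in quasi-Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterated Tikhonov regularization with a Bregman penalty is known to converge regardless of the geometry of the Banach space containing the data. We ask whether this space has to be locally convex at all, having in mind $L^s$ data fitting with $0<s<1$. We treat compact linear operators from closed subspaces of $L^p$, $1<p<\infty$, into $s$-Banach spaces, and assume that every subproblem is solved globally. Let $\alpha_n$ be the regularization parameters and $\gamma_n=\alpha_n^{-1}/\sum_{j\le n}\alpha_j^{-1}$. For nonincreasing parameters with bounded ratios $\alpha_n/\alpha_{n+1}$, the discrepancy principle gives a regularization method for all such problems if and only if $\inf\gamma_n>0$, that is, the parameters decay geometrically. For exact data, $\sum\gamma_n/\log^2n=\infty$ guarantees strong convergence, and this condition is necessary when $\sum\alpha_n^{-1}=\infty$ and $\{\gamma_n\}$ is nonincreasing. In particular, the stationary method can fail even without noise.

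## 1. Introduction

We are concerned with the equation
$$Ax=y,\tag{1.1}$$
where $A:\mathcal X\to\mathcal Y$ is linear and $y$ belongs to the range of $A$. In place of $y$ we are given $y^\delta$ with
$$\|y^\delta-y\|\le\delta.\tag{1.2}$$
For Banach spaces $\mathcal X$ and $\mathcal Y$, Jin and Stals [8] generalized nonstationary iterated Tikhonov regularization [5] as follows. Starting from $x_0^\delta=x_0$, one takes
$$x_n^\delta\in\arg\min_{x\in\mathcal X}\Big\{\frac1r\|Ax-y^\delta\|^r+\alpha_n\Delta_p(x,x_{n-1}^\delta)\Big\},\tag{1.3}$$
where $\Delta_p$ is the Bregman distance of $\|\cdot\|^p/p$. The iteration stops at the first index $n_\delta$ with
$$\|Ax_{n_\delta}^\delta-y^\delta\|\le\tau\delta,\tag{1.4}$$
where $\tau>1$ is fixed. They proved convergence as $\delta\to0$ when $\mathcal X$ is uniformly convex and uniformly smooth, $r\ge1$, and
$$\sum_{n=1}^\infty\alpha_n^{-1}=\infty,\qquad \alpha_n\le c_0\alpha_{n+1}.\tag{1.5}$$
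Both constant and geometrically decreasing parameters satisfy (1.5). Moreover, $\mathcal Y$ can be any Banach space [8, remarks 3.6 and 3.7], and they used this freedom to suppress outliers by $L^1$ fitting.

It is natural to ask whether local convexity of $\mathcal Y$ can be given up as well. Fitting in $L^s$ with $0<s<1$ is used against impulsive noise, see for example [6]. It penalizes large outliers less than $L^1$ fitting does, and it admits noise that is not integrable. However, (1.3) is then nonconvex. The analysis in [8] represents each step by a functional in $\mathcal Y^*$, whereas $L^s[0,1]$ has no nonzero continuous linear functionals.

We show that the answer depends on the parameters. Put
$$h_n=\alpha_n^{-1},\qquad \sigma_n=h_1+\dots+h_n,\qquad \gamma_n=h_n/\sigma_n,\qquad \sigma_0=0.$$
By the Abel–Dini theorem, the first condition in (1.5) says that $\sum\gamma_n=\infty$. Let $\mathcal X$ be a closed subspace of $L^p$, let $\mathcal Y$ be an $s$-Banach space, let $A$ be compact, and let $r>0$. For arbitrary choices of global minimizers in (1.3) we prove the following.

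* With exact data the iterates converge strongly if
$$\sum_{n=2}^\infty\frac{\gamma_n}{\log^2n}=\infty.\tag{1.6}$$
If $\sigma_n\to\infty$, $\{\gamma_n\}$ is nonincreasing and (1.6) fails, there is a counterexample from a Hilbert space into an equivalently renormed $\ell^s$ (theorems 3.2 and 4.2).
* With noisy data, (1.3)–(1.4) is a regularization method for every $\tau>1$ if $\alpha_n\le c_0\alpha_{n+1}$ and
$$\inf_n\gamma_n>0.\tag{1.7}$$
If $\{\alpha_n\}$ is nonincreasing and (1.7) fails, there is a counterexample from $\ell^2$ into $\ell^s$ with its usual quasi-norm (theorems 3.6 and 4.1).

Neither condition involves $s$ or $r$. Thus the two standard parameter choices, which are equally admissible in Banach spaces, behave differently for every $s<1$.

The related Bregman iteration of Osher et al [11] has a Hilbert data space. The extension of [8] to uniformly convex penalties and nonlinear operators by Jin and Zhong [9], and the rate theory of Sprung and Hohage [12], use Banach data spaces. Very general fitting terms have been studied for a single Tikhonov step [3], where errors cannot accumulate. With exact data our fitting term is homogeneous about each solution, which relates it to the star-monotone problems of Brito, Lara and Yuan [2]. They obtain weak convergence of the proximal point algorithm in Hilbert spaces, and strong convergence under strong star monotonicity. Ill-posed problems lack the latter property, and noise destroys the homogeneity. We know of no earlier convergence theory for (1.3)–(1.4) without local convexity of $\mathcal Y$.

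Section 2 collects the facts on $\mathcal X$ and $\mathcal Y$ that we need. Section 3 contains the convergence analysis, and section 4 gives the examples showing that the conditions are sharp. Section 5 lists some open questions.

## 2. Preliminaries on Banach and quasi-Banach spaces

All spaces are real. Throughout, $1<p<\infty$ and $\mathcal X$ is a closed subspace of $L^p(\Omega)$ for some measure space $\Omega$, with the same $p$ as in (1.3). This includes Hilbert spaces with $p=2$, and the spaces $\ell^p$, $L^p$ and $W^{k,p}$. The space $\mathcal X$ is uniformly convex. Its duality mapping $J_p(x)$ is the restriction to $\mathcal X$ of $|x|^{p-1}\operatorname{sign}x$, and it is norm continuous. The Bregman distance
$$\Delta_p(z,x)=\frac1p\|z\|^p-\frac1p\|x\|^p-\langle J_p(x),z-x\rangle$$
satisfies
$$\Delta_p(z,x')=\Delta_p(z,x)+\Delta_p(x,x')+\langle J_p(x)-J_p(x'),z-x\rangle.\tag{2.1}$$

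We write $C$ and $c$ for positive constants that may change from line to line. The next lemma records standard properties of $L^p$ and the Mazur map.

**Lemma 2.1.** *Let $\mu=\min\{p,2\}$, $M(a)=|a|^{p/2}\operatorname{sign}a$, and define the metric $d(z,x)=\|M(z)-M(x)\|_{L^2(\Omega)}$. With constants depending only on $p$, the following hold.*

(a) *$c\,d(z,x)^2\le\Delta_p(z,x)\le C\,d(z,x)^2$.*

(b) *$\Delta_p(x+t(z-x),x)\le Ct^\mu\Delta_p(z,x)$ for $0\le t\le1$.*

(c) *The metric $d$ and the norm have the same bounded sets. For bounded sequences, $d(z_n,x_n)\to0$ if and only if $\|z_n-x_n\|\to0$.*

**Proof.** Consider the following functions of $(a,b)\in\mathbb R^2$:
$$\frac{|b|^p-|a|^p}{p}-|a|^{p-1}\operatorname{sign}(a)(b-a),\qquad (|a|+|b-a|)^{p-2}|b-a|^2,\qquad |M(b)-M(a)|^2.$$
They are homogeneous of degree $p$. On the unit circle they are continuous, positive for $a\ne b$, and comparable to $|b-a|^2$ near $a=b$. Hence they are comparable everywhere, and integration gives (a). Part (b) follows from
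$$(|a|+t|b-a|)^{p-2}t^2\le t^\mu(|a|+|b-a|)^{p-2}.$$
For (c), note that $d(x,0)^2=\|x\|^p$. The integral of the second function is compared with $\|z-x\|^p$ pointwise in one direction, and by Hölder's inequality in the other. □

Let $0<s<1$. An *$s$-Banach space* $\mathcal Y$ is a complete space with an absolutely homogeneous, positive definite functional $\|\cdot\|$ satisfying
$$\|u+v\|^s\le\|u\|^s+\|v\|^s.$$
Examples are $\ell^s$ and $L^s$. By the Aoki–Rolewicz theorem, every quasi-Banach space has an equivalent $s$-norm for some $s$, see [10].

For $r>0$ put $\kappa=\min\{1,s/r\}$. For all $a,b\ge0$ we have
$$(a^s+b^s)^{r/s}-a^r\le C\max\{a,b\}^{r(1-\kappa)}\,b^{r\kappa}.\tag{2.2}$$
This is immediate for $b\ge a$, and follows from the mean value theorem for $b<a$.

**Lemma 2.2.** *If $A:\mathcal X\to\mathcal Y$ is compact and $x_n\rightharpoonup x$, then $Ax_n\to Ax$.*

**Proof.** We may take $x=0$. It suffices to show that any limit $v$ of a subsequence of $\{Ax_n\}$ vanishes. After thinning the sequence we may assume $\|Ax_n-v\|^s\le2^{-n}$. Mazur's theorem gives convex combinations $z_k$ of $\{x_n:n\ge k\}$ with $z_k\to0$. Since $\|Az_k-v\|^s\le\sum_{n\ge k}2^{-n}$, we obtain $v=0$. □

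## 3. The method and convergence analysis

In this section $\mathcal X$ and $\mathcal Y$ are as in section 2, $A:\mathcal X\to\mathcal Y$ is compact, and $r>0$. Let $x^\dagger$ be the unique solution of (1.1) that minimizes $\Delta_p(\cdot,x_0)$. It satisfies
$$\langle J_p(x^\dagger)-J_p(x_0),z\rangle=0\qquad\text{for all }z\in\mathcal N(A).\tag{3.1}$$

By lemma 2.2, the functional in (1.3) is weakly sequentially lower semicontinuous. It is also coercive, so global minimizers exist. They need not be unique, and any of them may be chosen. We regard the sequence $\{x_n^\delta\}$ as continued beyond $n_\delta$. For exact data we write $x_n$ instead of $x_n^\delta$.

For the sequence under consideration we abbreviate
$$\rho_n=\|Ax_n^\delta-y^\delta\|,\qquad D_n=\Delta_p(x^\dagger,x_n^\delta),\qquad \xi_n=J_p(x_n^\delta)-J_p(x_{n-1}^\delta).$$
Minimality and (2.1) give, for every $z\in\mathcal X$,
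$$\frac{h_n}r\big(\rho_n^r-\|Az-y^\delta\|^r\big)\le\Delta_p(z,x_n^\delta)+\langle\xi_n,z-x_n^\delta\rangle.\tag{3.2}$$
This inequality will take the place of the optimality condition used in [8]. Comparing $x_n^\delta$ with $x_{n-1}^\delta$ and with $x^\dagger$ in (1.3), we also obtain
$$\Delta_p(x_n^\delta,x_{n-1}^\delta)\le\frac{h_n}r(\rho_{n-1}^r-\rho_n^r),\tag{3.3}$$
$$\frac{h_n}r(\rho_n^r-\delta^r)\le D_{n-1}.\tag{3.4}$$
In particular, $\{\rho_n\}$ is nonincreasing.

We begin with exact data. The last estimate in the next lemma is a discrete version of the classical bound on $\int t\|\dot x\|^2dt$ for convex gradient flows [1]. Here it follows from homogeneity.

**Lemma 3.1.** *For exact data and any positive parameters,*
$$D_{n-1}-D_n=h_n\rho_n^r+\Delta_p(x_n,x_{n-1}),\qquad \sigma_n\rho_n^r\le D_0,\tag{3.5}$$
$$\sum_{n=1}^\infty\gamma_n^{-1}\Delta_p(x_n,x_{n-1})\le\max\{1,1/r\}D_0.\tag{3.6}$$

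**Proof.** Put $e_n=x^\dagger-x_n$ and take $z=x_n+te_n$ in (3.2). Then $\|Az-y\|=|1-t|\rho_n$ and $\Delta_p(z,x_n)=o(t)$. Letting $t\to0$ from both sides gives $\langle\xi_n,e_n\rangle=h_n\rho_n^r$. The identity in (3.5) now follows from (2.1). Summing it and using the monotonicity of $\{\rho_n\}$ gives the inequality in (3.5).

Since $\gamma_n^{-1}=1+\sigma_{n-1}/h_n$, we have from (3.3)
$$\gamma_n^{-1}\Delta_p(x_n,x_{n-1})\le\Delta_p(x_n,x_{n-1})+\frac1r\big(\sigma_{n-1}\rho_{n-1}^r-\sigma_n\rho_n^r+h_n\rho_n^r\big).$$
Summation and (3.5) yield (3.6). □

**Theorem 3.2.** *If (1.6) holds, then every sequence of iterates for exact data converges strongly to $x^\dagger$.*

**Proof.** Condition (1.6) implies $\sum\gamma_n=\infty$. Since $\sigma_{n-1}/\sigma_n=1-\gamma_n\le e^{-\gamma_n}$, we have $\sigma_n\to\infty$. By lemma 3.1, the sequence $e_n=x^\dagger-x_n$ is bounded and $Ae_n\to0$. Its weak cluster points therefore lie in $\mathcal N(A)$, and (3.1) gives
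$$\langle J_p(x^\dagger)-J_p(x_0),e_m\rangle\to0\qquad\text{as }m\to\infty.\tag{3.7}$$

We first estimate the effect of an early step on a much later error. Let $1\le n\le k<m$ and $0<t\le1$, and take $z=x_n+te_m$ in (3.2). Then $\|Az-y\|^s\le\rho_n^s+\rho_m^s$. By (3.5) we have $h_n\rho_n^r\le D_0$ and $h_n\rho_m^r\le D_0\sigma_k/\sigma_m$. Hence lemma 2.1(b) and (2.2) give
$$-t\langle\xi_n,e_m\rangle\le Ct^\mu+C(h_n\rho_n^r)^{1-\kappa}(h_n\rho_m^r)^\kappa\le Ct^\mu+C(\sigma_k/\sigma_m)^\kappa.$$
Choose $t^\mu=(\sigma_k/\sigma_m)^\kappa$ and put $\nu=\kappa(1-1/\mu)>0$. Summing over $n\le k$ yields
$$\langle J_p(x^\dagger)-J_p(x_k),e_m\rangle\le\langle J_p(x^\dagger)-J_p(x_0),e_m\rangle+Ck(\sigma_k/\sigma_m)^\nu.\tag{3.8}$$

Next we find pairs $k<m$ for which the last term is small although $x_m$ is close to $x_k$. Let $k_1=2$, and let $k_{i+1}$ be the least integer such that
$$\Gamma_i:=\sum_{k_i<n\le k_{i+1}}\gamma_n\ge\frac2\nu\log k_i.$$
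Then $(\sigma_{k_i}/\sigma_{k_{i+1}})^\nu\le k_i^{-2}$, and (3.7) and (3.8) imply
$$\limsup_{i\to\infty}\,\langle J_p(x^\dagger)-J_p(x_{k_i}),e_{k_{i+1}}\rangle\le0.\tag{3.9}$$
Because $\gamma_n\le1$, we also have $\Gamma_i\le C\log k_i$. Consequently (1.6) gives
$$\infty=\sum_{n>2}\frac{\gamma_n}{\log^2n}\le\sum_i\frac{\Gamma_i}{\log^2k_i}\le C\sum_i\frac1{\log k_i}.$$
On the other hand, the numbers
$$E_i=\sum_{k_i<n\le k_{i+1}}\gamma_n^{-1}\Delta_p(x_n,x_{n-1})$$
are summable by (3.6). Hence $E_i\log k_i\to0$ along a subsequence. Along this subsequence, lemma 2.1(a) and the Cauchy–Schwarz inequality give
$$d(x_{k_i},x_{k_{i+1}})\le C\sum_{k_i<n\le k_{i+1}}\Delta_p(x_n,x_{n-1})^{1/2}\le C(\Gamma_iE_i)^{1/2}\to0.$$
By lemma 2.1(c), we may therefore replace $e_{k_{i+1}}$ by $e_{k_i}$ in (3.9) along the subsequence. Since $D_k\le\langle J_p(x^\dagger)-J_p(x_k),e_k\rangle$, a subsequence of $\{D_n\}$ tends to zero. As $\{D_n\}$ is nonincreasing, $D_n\to0$, and thus $x_n\to x^\dagger$. □

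We turn to noisy data with $\delta>0$. Assume that $\gamma_n\ge\gamma$ for some $\gamma\in(0,1)$, and put $\theta=1-\gamma$ and $b_n=\sigma_n\delta^r$. Then
$$\gamma b_n\le h_n\delta^r\le b_n,\qquad b_n\le\theta^{m-n}b_m\quad(n\le m).\tag{3.10}$$
In contrast to the convex case, $D_n$ may increase before the iteration stops. The next lemma limits the total increase.

**Lemma 3.3.** *If $\gamma_n\ge\gamma$ for all $n$, there is a constant $C$, depending only on $p,r,s,\gamma$, such that*
$$D_m\le2D_l+Cb_m\qquad\text{for }0\le l\le m.\tag{3.11}$$

**Proof.** Let $0<t<1$ and $z=x_n^\delta+t(x^\dagger-x_n^\delta)$. Since $(1-t)^s\le1-st$, we have
$$\|Az-y^\delta\|^s\le(1-st)\rho_n^s+t^s\delta^s.$$
If $st\rho_n^s\ge t^s\delta^s$, the right-hand side is at most $\rho_n^s$. Otherwise it is at most $(1+1/s)t^{-1}\delta^s$. In both cases
$$\|Az-y^\delta\|^r-\rho_n^r\le Ct^{-r/s}\delta^r.$$
By (2.1) we also have $\langle\xi_n,x^\dagger-x_n^\delta\rangle\le D_{n-1}-D_n$. Inserting these bounds and lemma 2.1(b) into (3.2), and dividing by $t$, we obtain
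$$(1-C_1t^{\mu-1})D_n\le D_{n-1}+Ct^{-\beta}b_n,\qquad \beta=1+r/s,$$
where $C_1$ depends only on $p$.

For $l<n\le m$ we use $t=\varepsilon\theta^{(m-n)/(2\beta)}$, where $\varepsilon\in(0,1)$ is fixed so that
$$C_1\sum_{j\ge0}\big(\varepsilon\theta^{j/(2\beta)}\big)^{\mu-1}\le\tfrac12.$$
The product of the factors $1-C_1t^{\mu-1}$ is then at least $1/2$. Iterating the inequality and using (3.10) gives
$$D_m\le2D_l+C\varepsilon^{-\beta}b_m\sum_{l<n\le m}\theta^{(m-n)/2},$$
which proves (3.11). □

To use (3.11) we need to know that the iteration stops before $b_n$ becomes large.

**Lemma 3.4.** *Let $\gamma_n\ge\gamma$ and $\alpha_n\le c_0\alpha_{n+1}$ for all $n$, and let $\tau>1$. Then $n_\delta<\infty$. There is a constant $C$, depending only on $p,r,s,\gamma,c_0,\tau$, such that*
$$D_{n_\delta}+b_{n_\delta}\le C(D_l+b_l)\qquad\text{for }1\le l\le n_\delta.\tag{3.12}$$

**Proof.** We have $b_{n+1}\le(1+c_0)b_n$ for $n\ge1$. Fix $l\ge1$, put $B=D_l+b_l$, and let $k$ be the first index larger than $l$ with $b_k\ge B$. Then $b_k\le(1+c_0)B$. Lemma 3.3 shows that $D_{k-1}$ and $D_k$ are at most $Cb_k$. By (3.4) and (3.10), this implies $\rho_k^r\le C\delta^r$.

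Define $\varepsilon_k=1$, and $\varepsilon_n=\delta^{-r/2}(\rho_{n-1}^r-\rho_n^r)^{1/2}$ for $n>k$. Then $\sum_{n\ge k}\varepsilon_n^2\le C$, and (3.3) gives $d(x_n^\delta,x_{n-1}^\delta)\le Cb_n^{1/2}\varepsilon_n$ for $n>k$. By the triangle inequality for $d$ and (3.10),
$$\Big(\frac{D_n}{b_n}\Big)^{1/2}\le C\sum_{j=k}^n\theta^{(n-j)/2}\varepsilon_j\qquad(n\ge k).$$
Young's convolution inequality therefore yields
$$\sum_{n\ge k}\frac{D_n}{b_n}\le C.$$

If $\rho_{n+1}>\tau\delta$, then (3.4) and (3.10) give $D_n/b_n\ge\gamma(\tau^r-1)/r$. The number of such $n\ge k$ is thus bounded by a constant. Hence $n_\delta\le k+C$, and consequently $b_{n_\delta}\le CB$. When $l\le n_\delta$, lemma 3.3 completes the proof. □

The remaining two steps follow the scheme of [8], with subsequences used to account for nonuniqueness.

**Lemma 3.5.** *Let $\delta_j\to0$. After passing to a subsequence, there is a sequence of iterates $\{x_n\}$ for exact data such that $x_n^{\delta_j}\to x_n$ for every $n$.*

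**Proof.** Suppose that $x_{n-1}^{\delta_j}\to x_{n-1}$. By (3.3), the sequence $\{x_n^{\delta_j}\}_j$ is bounded, so we may assume that it converges weakly to some $x_n$. By lemma 2.2 and the continuity of $J_p$, the minimality of $x_n^{\delta_j}$ gives
$$\frac{h_n}r\|Ax_n-y\|^r+\limsup_{j\to\infty}\Delta_p(x_n^{\delta_j},x_{n-1})\le\frac{h_n}r\|Az-y\|^r+\Delta_p(z,x_{n-1})$$
for every $z$. Weak lower semicontinuity shows that $x_n$ is a minimizer for exact data. Taking $z=x_n$ gives $\limsup_j\|x_n^{\delta_j}\|\le\|x_n\|$, so $x_n^{\delta_j}\to x_n$ by uniform convexity. Induction and a diagonal argument finish the proof. □

**Theorem 3.6.** *Let $\mathcal X$ be a closed subspace of $L^p$, $1<p<\infty$, let $\mathcal Y$ be an $s$-Banach space, and let $A:\mathcal X\to\mathcal Y$ be compact. Assume that $r>0$, $\tau>1$, $\inf_n\gamma_n>0$ and $\alpha_n\le c_0\alpha_{n+1}$. Then, for arbitrary data satisfying (1.2) and arbitrary global minimizers in (1.3),*
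$$n_\delta=O(|\log\delta|)\qquad\text{and}\qquad x_{n_\delta}^\delta\to x^\dagger\qquad\text{as }\delta\to0.$$

**Proof.** By (3.11) and (3.12) with $l=1$, the quantity $\sigma_{n_\delta}\delta^r$ remains bounded as $\delta\to0$. Since $\sigma_n\ge\theta^{1-n}\sigma_1$, the first assertion follows.

For the second, it suffices to show that every sequence $\delta_j\to0$ has a subsequence along which the outputs converge to $x^\dagger$. Take a subsequence and iterates $\{x_n\}$ as in lemma 3.5. Theorem 3.2 applies and gives $x_n\to x^\dagger$. Passing to a further subsequence, we may assume that $n_{\delta_j}$ is constant or tends to infinity.

If $n_{\delta_j}=n_0$ for all $j$, then (1.4) yields $Ax_{n_0}=y$. By (3.3), $x_n=x_{n_0}$ for all $n\ge n_0$. Hence $x_{n_0}=x^\dagger$ and $x_{n_0}^{\delta_j}\to x^\dagger$.

If $n_{\delta_j}\to\infty$, then (3.12) gives, for every $l\ge1$,
$$\limsup_{j\to\infty}\Delta_p\big(x^\dagger,x_{n_{\delta_j}}^{\delta_j}\big)\le C\Delta_p(x^\dagger,x_l).$$
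Letting $l\to\infty$ and using lemma 2.1 completes the proof. □

**Remark 3.7.** Condition (1.7) holds if and only if there are $C$ and $\theta\in(0,1)$ with $\alpha_m\le C\theta^{m-n}\alpha_n$ for all $m\ge n$. This is the sense in which we speak of geometric decay.

**Remark 3.8.** An integral operator with continuous kernel is compact from $L^p[0,1]$ to $L^s[0,1]$. Theorem 3.6 therefore applies to the integral equations of [8, section 4] with the fitting term $\frac1s\int_0^1|Ax-y^\delta|^s$. It covers the values $\alpha_n=2^{-n}$ and $\tau=1.01$ used there.

## 4. Examples

In both constructions below $\mathcal X$ is a Hilbert space and $p=2$, so that $\Delta_p(z,x)=\frac12\|z-x\|^2$. The exponents $s\in(0,1)$ and $r>0$ are arbitrary. The first construction shows that noise can confine short steps to a line leading away from the solution.

**Theorem 4.1.** *Let $\{\alpha_n\}$ be nonincreasing with $\inf_n\gamma_n=0$, and let $\tau>1$. There are a compact injective operator $A:\ell^2\to\ell^s$, an element $x^\dagger$, and data with $\|y^{\delta_i}-Ax^\dagger\|=\delta_i\to0$, with the following property. For $x_0=0$ and every choice of minimizers,*
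$$n_{\delta_i}<\infty\qquad\text{and}\qquad\big\|x_{n_{\delta_i}}^{\delta_i}-x^\dagger\big\|\ge\tfrac12\qquad\text{for all }i.$$

**Proof.** Put $T=2\tau$ and $\varepsilon_i=2^{-i}$ for $i\ge1$. We will choose integers $N_i$ for which $\gamma_{N_i}$ is sufficiently small and
$$\delta_i:=\sigma_{N_i}^{-1/r}\le4^{-i}.$$
This is possible because $\inf\gamma_n=0$ and $\sigma_n\ge nh_1$.

Split the coordinates of $\ell^2$ and $\ell^s$ into blocks of length two, and let $A$ act on block $i$ by
$$A_i(u,v)=\delta_i\big(u/\varepsilon_i,\ T(u/\varepsilon_i+v)\big).$$
Then $A$ is injective. It is compact because $\sum_i\|A_i\|^s<\infty$. Let $x^\dagger$ have the blocks $(\varepsilon_i,0)$.

Fix $i$, and write $\delta,\varepsilon,N$ for $\delta_i,\varepsilon_i,N_i$. Let $\hat x$ be obtained from $x^\dagger$ by replacing block $i$ with $(0,1)$, and put $y^\delta=A\hat x$. The data $y^\delta$ and $Ax^\dagger$ differ in one coordinate only, and $\|y^\delta-Ax^\dagger\|=\delta$. Lemma 3.1, applied with the solution $\hat x$, gives
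$$\sigma_n\rho_n^r\le\tfrac12\|\hat x\|^2\le1.$$
Hence $\rho_N\le\delta$ and $n_\delta\le N$. Moreover, $h_n\delta^r\le\gamma_N$ for $n\le N$, since $\{h_n\}$ is nondecreasing.

Let $w_n$ be block $i$ of $\hat x-x_n^\delta$, so that $w_0=(0,1)$. Replacing $w_n$ by $\lambda w_n$ with $0<\lambda<1$ does not increase the residual. By minimality it cannot decrease the penalty. Letting $\lambda\to1$ gives $\langle w_{n-1}-w_n,w_n\rangle\ge0$, and therefore $\|w_n\|\le\|w_{n-1}\|$.

We claim that for every $n\le N$,
$$\|w_n\|\le\tfrac12\qquad\text{or}\qquad w_n=(0,\zeta)\ \text{ with }\ \tfrac12<\zeta\le1.\tag{4.1}$$
By the monotonicity just proved, it suffices to consider a step from $w_{n-1}=(0,\zeta)$, with $\frac12<\zeta\le1$, to $w_n=(\varepsilon\eta,\zeta')$.

Let $R$ be the quasi-norm of the residual at step $n$ outside block $i$. Then $h_nR^r\le1$. Compare $x_n^\delta$ with the point obtained from it by restoring block $i$ to its previous value. By (2.2),
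$$\tfrac12\|w_n-w_{n-1}\|^2\le\frac{h_n}r\Big[\big(R^s+(T\delta)^s\big)^{r/s}-R^r\Big]\le C\gamma_N^\kappa,$$
where $C$ depends only on $r,s,\tau$. We choose $\gamma_N$ so small that this forces
$$|\eta|,\ |\zeta'-\zeta|\le\min\big\{1/8,\ (4T)^{-1/(1-s)}\big\}.$$
In particular, $\zeta'$ and $\eta+\zeta'$ are at least $1/4$.

If $\eta\ne0$, replacing $\eta$ by zero strictly decreases the penalty. It changes $\rho_n^s$ by
$$\delta^s\big(-|\eta|^s+T^s(|\zeta'|^s-|\eta+\zeta'|^s)\big)\le\delta^s\big(-|\eta|^s+4T|\eta|\big)\le0.$$
This contradicts minimality. Thus $\eta=0$, and (4.1) follows.

In the second case of (4.1) we have $\rho_n\ge T\delta\zeta>\tau\delta$. The first case must therefore hold at $n=n_\delta$. The second coordinate of block $i$ of the output is then at least $1/2$, whereas that of $x^\dagger$ is zero. □

Since $L^s[0,1]$ contains $\ell^s$ isometrically, theorem 4.1 also holds with this data space.

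The second construction concerns exact data. Proximal iterations that converge only weakly were found by Güler [4], and the curve of quarter circles used below is taken from Hundal's work on alternating projections [7]. Convex examples cannot serve here, because theorem 3.5 and lemma 3.1 of [8] exclude this behaviour for Banach data spaces when $r\ge1$. We use the concavity of $t\mapsto t^s$ to hold the iterates near the curve.

**Theorem 4.2.** *Assume that*
$$\sum_{n\ge1}\alpha_n^{-1}=\infty,\qquad\sum_{n\ge2}\frac{\gamma_n}{\log^2n}<\infty,\qquad\gamma_n=O(n^{-c})\ \text{ for some }c>0.$$
*There are a separable Hilbert space $\mathcal X$, an equivalent $s$-norm on $\mathcal Y=\ell^s$, a compact injective operator $A:\mathcal X\to\mathcal Y$ and an initial guess $x_0$ with the following property. For $y=0$, every sequence of iterates converges weakly to $x^\dagger=0$ and satisfies $\|x_n\|\ge1/2$ for all $n$.*

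If $\{\gamma_n\}$ is nonincreasing, the third assumption follows from the second, since
$$\frac{(n-1)\gamma_n}{\log^2n}\le\sum_{k=2}^n\frac{\gamma_k}{\log^2k}.$$

**Proof.** *Step 1. An auxiliary sequence.* For $j\ge1$ let $n(j)$ be the first index with $\sigma_{n(j)}\ge2^{rj/2}$, and put
$$V(j)=\min\{j,\ 1+\log n(j)\}.$$
This sequence is nondecreasing and tends to infinity.

Since $\gamma_n\to0$, we have $\sigma_{n(j)}/\sigma_{n(j-1)}\to2^{r/2}$, and $\log(\sigma_n/\sigma_{n-1})\le2\gamma_n$ for large $n$. Thus $\sum_{n(j-1)<n\le n(j)}\gamma_n\ge c$ for large $j$. The second assumption now gives $\sum_j(1+\log n(j))^{-2}<\infty$, and so
$$\sum_jV(j)^{-2}<\infty.\tag{4.2}$$

There is also a constant $c_1>0$ such that, for all large $j$ and all $n\ge1$,
$$h_n2^{-rj}\le C\big(1+\sigma_{n-1}2^{-rj}\big)e^{-c_1V(j)}.\tag{4.3}$$
Indeed, for $n<n(j)$ we have $h_n<2^{rj/2}$. For $n\ge n(j)$ we have $h_n\le2\gamma_n\sigma_{n-1}$ and $\gamma_n\le Cn(j)^{-c}$.

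*Step 2. The spaces and the operator.* Fix $K\ge8$ such that
$$\frac{\pi\log2}{K}<c_1\Big(\frac1s-1\Big),\tag{4.4}$$
and put $\phi_j=K/V(\lceil j/2\rceil)$. This sequence is nonincreasing, and it is square summable by (4.2). Moreover,
$$\phi_k\ge K/V(j)\qquad\text{for }k\le2j.\tag{4.5}$$
We use only indices $j\ge j_0$, where $j_0$ will be taken sufficiently large. All constants below are independent of $j_0$.

Let $\{f_i\}_{i\ge0}\cup\{g_j\}_{j\ge j_0}$ be an orthonormal system. Define
$$F(i\pi/2+t)=f_i\cos t+f_{i+1}\sin t,\qquad i\ge0,\quad0\le t\le\pi/2.$$
The curve $F$ is $1$-Lipschitz and lies on the unit sphere. Two of its points are orthogonal when their parameters differ by at least $\pi$. Put
$$q_j=F\Big(\sum_{j_0\le k<j}\phi_k\Big)+\phi_jg_j,\qquad\mathcal X=\overline{\operatorname{span}}\{q_j:j\ge j_0\}.$$
For large $j_0$ we have $1\le\|q_j\|\le2$ and $\|q_{j+1}-q_j\|\le3\phi_j\le1/2$. The functionals $q_j^*(x)=\langle x,g_j\rangle/\phi_j$ are biorthogonal to the $q_j$ and have norm at most $1/\phi_j$.

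Let $W_j=\lceil\pi V(j)/K\rceil+3$. For large $j_0$ we have $W_j\le j$, so (4.5) gives $\sum_{k=j+2}^{j+W_j-1}\phi_k\ge\pi$. Hence
$$q_k\perp q_l\qquad\text{if }k\le j+2\text{ and }l\ge j+W_j.\tag{4.6}$$
It follows that for $z\in\operatorname{span}\{q_k:k\le j+2\}$ and $x\in\mathcal X$,
$$\langle z,x\rangle=\sum_{l<j+W_j}\langle z,q_l\rangle\,q_l^*(x).\tag{4.7}$$
Indeed, both sides are continuous in $x$ and agree at every $q_l$.

For $b=(b_j)_{j\ge j_0}\in\ell^s$ define
$$\|b\|^s=\inf\sum_k\big(\|b^{k,+}\|_1^s+\|b^{k,-}\|_1^s\big).\tag{4.8}$$
The infimum is over all coordinatewise decompositions $b=\sum_k(b^{k,+}-b^{k,-})$ in which $b^{k,\pm}\ge0$ is supported in $\{k,k+1\}$. We call $b^{k,+}$ and $-b^{k,-}$ the *pieces* of the decomposition. The infimum is attained, by a diagonal argument and Fatou's lemma.

Adding decompositions shows that (4.8) is an $s$-norm. It satisfies
$$\tfrac12\|b\|_{\ell^s}^s\le\|b\|^s\le\|b\|_{\ell^s}^s,\qquad\|b\|_1\le\|b\|,$$
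with equality in the last inequality when $b$ is a single piece. Let $\mathcal Y$ be $\ell^s$ with this $s$-norm, and put
$$Ax=\big(2^{-j}q_j^*(x)\big)_{j\ge j_0},\qquad x_0=q_{j_0}.$$
Since $1/\phi_j\le j$, the operator $A$ is compact. It is injective by (4.7). Lemma 3.1 gives $\|x_n\|\le2$ and $\sigma_n\rho_n^r\le2$. Thus $Ax_n\to0$, and $x_n\rightharpoonup0$.

For real $u\ge j_0$, let $q(u)$ and $\omega(u)$ be the piecewise linear interpolants of $q_j$ and $2^{-j}$. Then $1/2\le\|q(u)\|\le2$ and $\|Aq(u)\|=\omega(u)$. We prove by induction that
$$x_n\text{ is a positive multiple of some }q(u),\quad\text{and}\quad\|x_n\|\ge\tfrac12.\tag{4.9}$$
This is true for $n=0$.

*Step 3. The next step is short.* Assume (4.9) up to the index $n-1$. Write $x_{n-1}=\lambda q(u)$, so that $1/4\le\lambda\le4$. Put
$$j=\lfloor u\rfloor,\qquad V=V(j),\qquad\rho=\rho_{n-1},\qquad a=h_n\rho^r.$$
Then $2^{-j-3}\le\rho\le2^{-j+2}$. From (4.3) and $\sigma_{n-1}\rho^r\le2$ we obtain
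$$a\le Ce^{-c_1V}.\tag{4.10}$$
In particular, $aV^2$ is as small as we wish when $j_0$ is large.

Consider the functional $L=2^{-j}q_j^*+2^{-j-1}q_{j+1}^*$. It satisfies
$$|L(x)|\le\|Ax\|_1,\qquad L(x_{n-1})=\rho,\qquad\|L\|\le CV\rho.$$
By (3.3), $\|x_n-x_{n-1}\|\le Ca^{1/2}$, and therefore $\rho_n\ge L(x_n)\ge\rho/2$. Using (3.3) again, we get
$$\|x_n-x_{n-1}\|^2\le Ca\,\frac{\rho-\rho_n}{\rho}\le Ca\,\frac{L(x_{n-1}-x_n)}{\rho}\le CaV\|x_n-x_{n-1}\|.$$
Consequently
$$\|x_n-x_{n-1}\|\le CaV,\qquad\rho\ge\rho_n\ge\|Ax_n\|_1\ge L(x_n)\ge(1-CaV^2)\rho.\tag{4.11}$$

*Step 4. The next iterate is a multiple of a point of the polygon.* Take an optimal decomposition of $Ax_n$ in (4.8). Let $m_1\ge m_2\ge\cdots$ be the $\ell^1$ norms of its pieces. Then $\sum m_i^s=\rho_n^s$, and (4.11) gives
$$(1-CaV^2)\rho_n\le\sum_im_i\le m_1^{1-s}\rho_n^s.$$
It follows that
$$R:=\sum_{i\ge2}(m_i/\rho_n)^s=1-(m_1/\rho_n)^s\le CaV^2.\tag{4.12}$$

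Let $x'$ be the element of $\mathcal X$ for which $Ax'$ is the largest piece. Then
$$\|Ax'\|^s=(1-R)\rho_n^s,\qquad\|A(x_n-x')\|_1\le\sum_{i\ge2}m_i\le\rho R^{1/s}.\tag{4.13}$$
By (4.11)–(4.13), $L(x')>0$. The largest piece is therefore nonnegative, and its support meets $\{j,j+1\}$. Hence $x'$ is a positive multiple of some $q(u')$ with $j-1\le u'\le j+2$.

The vector $z=x'-x_{n-1}$ is a combination of the $q_k$ with $j-1\le k\le j+2$. By (4.5) and (4.11)–(4.13), its coefficients satisfy
$$|q_k^*(z)|\le|q_k^*(x_n-x_{n-1})|+|q_k^*(x_n-x')|\le CaV^2+CR^{1/s}\le CaV^2.$$
Thus $\|z\|\le CaV^2$. From (4.7) and (4.13) we obtain
$$|\langle z,x_n-x'\rangle|\le2\|z\|\,2^{j+W_j}\|A(x_n-x')\|_1\le CaV^22^{W_j}R^{1/s}.$$
The minimality of $x_n$ now gives
$$\begin{aligned}0&\ge\frac{h_n}r\big(\rho_n^r-\|Ax'\|^r\big)+\frac12\|x_n-x_{n-1}\|^2-\frac12\|z\|^2\\&\ge caR+\langle z,x_n-x'\rangle\ \ge\ aR\big(c-CV^22^{W_j}R^{1/s-1}\big).\end{aligned}$$
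By (4.10) and (4.12),
$$V^22^{W_j}R^{1/s-1}\le CV^{2/s}\exp\Big(\Big[\frac{\pi\log2}K-c_1\Big(\frac1s-1\Big)\Big]V\Big).$$
In view of (4.4), this is arbitrarily small for large $j_0$. Therefore $R=0$ and $x_n=x'$. This proves the first part of (4.9).

*Step 5. The norm decreases very little.* For $0\le t\le1$ we have
$$\omega(u+t)\le(1-t/4)\,\omega(u),\qquad\|\lambda q(u+t)-x_{n-1}\|\le12\phi_jt.$$
Comparing $x_n$ with $\lambda q(u+t)$ in (1.3) gives
$$\frac ar\big(1-(\rho_n/\rho)^r\big)\ge cat-72\phi_j^2t^2.$$
Take $t=ca/(144\phi_j^2)$, which is at most one by (4.5) and (4.10). Since $1-(\rho_n/\rho)^r\le r\log(\rho/\rho_n)$, we obtain
$$a\le C\phi_j^2\log(\rho_{n-1}/\rho_n).$$
Together with (3.3) and (3.5), this yields
$$\|x_{n-1}\|^2-\|x_n\|^2\le Ca\le C\phi_j^2\log(\rho_{n-1}/\rho_n).$$

The same estimate holds for all earlier steps, each with its own value of $j$. For steps with a given $j$, the intervals $[\rho_i,\rho_{i-1}]$ do not overlap and lie in $[2^{-j-4},2^{-j+2}]$. Their logarithmic lengths therefore add up to at most $6\log2$. Hence
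$$\|x_0\|^2-\|x_n\|^2\le C\sum_{j\ge j_0}\phi_j^2\le\tfrac34$$
when $j_0$ is large. Since $\|x_0\|\ge1$, we conclude that $\|x_n\|\ge1/2$. This completes the induction. □

Combining the four theorems gives the following characterizations.

**Corollary 4.3.** *Fix $0<s<1$, $r>0$ and $\tau>1$. Consider all solvable equations (1.1) with a compact operator from a closed subspace of $L^p$, $1<p<\infty$, into an $s$-Banach space. Allow all initial guesses and all choices of global minimizers.*

(a) *Let $\{\alpha_n\}$ be nonincreasing with $\alpha_n\le c_0\alpha_{n+1}$. Then (1.3)–(1.4) is a convergent regularization method for all these problems if and only if $\inf_n\gamma_n>0$.*

(b) *Let $\sum\alpha_n^{-1}=\infty$ and let $\{\gamma_n\}$ be nonincreasing. Then the iterates for exact data converge strongly to $x^\dagger$ for all these problems if and only if $\sum_{n\ge2}\gamma_n/\log^2n=\infty$.*

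**Example 4.4.** All sequences in the following table satisfy (1.5), so all of them are admissible in [8]. The last two columns state whether strong convergence holds for every problem in corollary 4.3. They follow from theorems 3.2, 3.6, 4.1 and 4.2.

| $\alpha_n$ | order of $\gamma_n$ | exact data | discrepancy principle |
|---|---|---|---|
| $n^{-b}$, $b\ge0$ | $1/n$ | no | no |
| $\exp(-\log^bn)$, $1<b<2$ | $(\log n)^{b-1}/n$ | no | no |
| $\exp(-\log^bn)$, $b\ge2$ | $(\log n)^{b-1}/n$ | yes | no |
| $\exp(-n^b)$, $0<b<1$ | $n^{b-1}$ | yes | no |
| $\theta^n$, $0<\theta<1$ | $1$ | yes | yes |

For exact data the transition thus occurs at the quasi-polynomial sequence $\alpha_n=n^{-\log n}$.

## 5. Conclusion and questions

For compact operators on subspaces of $L^p$, the iteration of Jin and Stals does not need a locally convex data space, provided the subproblems are solved globally and the parameters decay fast enough. Under the monotonicity assumptions of corollary 4.3, we have determined the required decay exactly, for noisy and for exact data. With a convex fitting term, geometric decay serves to reduce the number of steps. Without convexity, it is needed to guarantee that the discrepancy principle regularizes.

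Several points remain open.

(a) Theorem 4.2 uses an equivalent $s$-norm on $\ell^s$. Is (1.6) also necessary for the usual quasi-norm of $\ell^s$ or $L^s$?

(b) Our proofs use the estimates of lemma 2.1. Does theorem 3.6 hold in every uniformly convex and uniformly smooth space $\mathcal X$?

(c) Global minimizers of (1.3) may be hard to compute. Which verifiable conditions on an inexact or local solver preserve convergence?

(d) Which convergence rates follow from (3.12) under source conditions?
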